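# On variational inequalities over fixed point sets of multivalued mappings in superreflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive mapping with compact, possibly nonconvex, values. Assume that $T$ has fixed points and is single valued at each of them. Xu and Muglia gave an implicit and an explicit method for variational inequalities over the fixed point set of $T$, and proved convergence in certain spaces with Opial's condition. We prove that, under their assumptions on the operator and the parameters, both methods converge strongly in every superreflexive Banach space with a uniformly Gâteaux differentiable norm. This includes every uniformly smooth space. Opial's condition, weak continuity of a duality map and strict convexity are not needed. The main step is to show that, in a superreflexive space, fixed points almost minimize the limiting distance to any bounded approximate fixed point sequence.

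**Mathematics Subject Classification.** 47J20, 47J25, 47H04, 47H10, 46B20.

**Keywords.** Variational inequality, multivalued nonexpansive mapping, superreflexive space, uniformly smooth space, sunny nonexpansive retraction, iterative method.

## 1. Introduction

This paper deals with variational inequalities whose feasible set is the fixed point set of a multivalued mapping. Let $C$ be a nonempty closed convex subset of a real Banach space $X$. Let $K(C)$ be the family of nonempty compact subsets of $C$, with the Hausdorff metric $H$. A mapping $T:C\to K(C)$ is *nonexpansive* if $H(Tx,Ty)\le\|x-y\|$ for all $x,y\in C$. We write $Fix(T)=\{x\in C:x\in Tx\}$.

Suppose that $X$ is smooth, with normalized duality map $J$, and let $D:C\to X$. The variational inequality (VI) asks for $x^*\in Fix(T)$ such that
$$\langle Dx^*,J(x-x^*)\rangle\ge0\quad\text{for all }x\in Fix(T).\tag{1.1}$$
Xu and Muglia [24] approximate its solution by the implicit method
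$$x_n=\alpha_n(I-\mu_nD)x_n+(1-\alpha_n)y_n,\qquad y_n\in Tx_n,\tag{1.2}$$
and by the explicit method
$$x_{n+1}=\lambda_nx_n+(1-\lambda_n)(I-\mu_nD)y_n,\qquad y_n\in Tx_n.\tag{1.3}$$
For $Dx=x-u$, these include the multivalued forms of the methods of Browder and Halpern.

Pietramala [14] showed that Browder's theorem fails for general multivalued mappings, even in the plane. The usual remedy is the *endpoint condition*
$$Fix(T)\ne\emptyset\quad\text{and}\quad Tq=\{q\}\ \text{ for every }q\in Fix(T).\tag{E}$$
Under this condition Xu and Muglia obtained the following result.

**Theorem 1.1** ([24, Theorems 3.3 and 3.7]). *Let $X$ be reflexive and smooth, and let $T:X\to K(X)$ be nonexpansive and satisfy* (E). *Let $D:X\to X$ be $\eta$-strongly accretive and $\kappa$-strictly pseudocontractive, where $\eta,\kappa\in(0,1)$ and $\eta+\kappa>1$. Let $\alpha_n,\mu_n\in(0,1]$ and $0\le\lambda_n\le\bar\lambda<1$.*

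(i) *Suppose that $X$ satisfies Opial's condition and has a duality map that is weakly continuous at zero. If $\alpha_n\to0$, then* (1.2) *converges strongly to the solution of* (1.1).

(ii) *Suppose that $X$ has a weakly sequentially continuous duality map. Assume that $\mu_n\to0$, $\sum\mu_n=\infty$, $|\lambda_n-\lambda_{n-1}|+|\mu_n-\mu_{n-1}|=o(\mu_n)$ and $\|y_n-y_{n-1}\|\le H(Tx_n,Tx_{n-1})$. Then* (1.3) *converges strongly to the solution of* (1.1).

Both hypotheses imply Opial's condition, so they exclude $L^p[0,1]$ for $p\ne2$. In [24, Section 3.3] it is asked whether the assumptions on the space can be weakened.

A second line of work relies on convexity of the norm. After the early results of López Acedo and Xu [9], Jung [7] and Shahzad and Zegeye [16] considered uniformly convex spaces with a uniformly Gâteaux differentiable norm. Their statements for general reflexive spaces with such a norm require, to our knowledge, compactness in the domain. A gap in the Banach limit argument of those papers is discussed in [24]. Song and Cho [18] treated reflexive strictly convex spaces with a uniformly Gâteaux differentiable norm, and reflexive spaces with a weakly sequentially continuous duality map. Muglia and Marino [10] studied (1.1) for $*$-nonexpansive mappings.

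For single-valued mappings, Reich's theorem [15] holds in all uniformly smooth spaces, without Opial's condition or strict convexity. We know of no earlier multivalued theorem of this scope. The difficulty is as follows. Reich's argument needs a fixed point in the asymptotic center $A$ of an approximate fixed point sequence. For single-valued $T$ the set $A$ is invariant, so an existence theorem supplies such a point. By a recent theorem of OpenAI [12], this now works in every reflexive space. For multivalued $T$ one only gets $Tx\cap A\neq\emptyset$ for $x\in A$, and $x\mapsto Tx\cap A$ need not be nonexpansive. Existence theorems for self-mappings therefore cannot be applied to $A$. This includes the theorem of Domínguez Benavides and Gavira [2] for compact convex values in uniformly smooth spaces.

We overcome this difficulty in superreflexive spaces. Say that $X$ satisfies **condition (G)** if it is reflexive, its norm is uniformly Gâteaux differentiable, and at least one of the following holds:

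- (a) $X$ is superreflexive;
- (b) $X$ satisfies Opial's condition;
- (c) every closed convex subset of the unit sphere is norm compact (for example, $X$ is strictly convex).

**Theorem 1.2.** *Let $X$ satisfy* (G), *and let $T$ and $D$ be as in Theorem 1.1. Then* (1.1) *has a unique solution. Both* (1.2) *and* (1.3) *converge strongly to it under the respective conditions of Theorem 1.1 on $\alpha_n,\mu_n,\lambda_n$ and $y_n$. In particular, this holds in every uniformly smooth Banach space.*

The new case is (a). Cases (b) and (c) need only a short standard argument. They are included so that one statement also contains Theorem 1.1(ii) and covers the spaces of [18]. Section 3 proves somewhat more: the domain may be any closed convex set, the class of operators $D$ is larger, and no condition on the variation of the parameters is needed when $\liminf\lambda_n>0$.

The proof has two steps. First we show that there are fixed points at which the limiting distance to an approximate fixed point sequence is arbitrarily close to its minimum. This alone is not enough, because Gâteaux differentiability is not uniform in the direction. We therefore use it repeatedly to run a Halpern-type process inside $Fix(T)$. The asymptotic center of that process is invariant, and it yields an exact minimizer.

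Section 2 collects the tools. Section 3 contains the two steps, the convergence theorems, examples on the role of the hypotheses, and some open questions.

## 2. Preliminaries

Throughout, $T:C\to K(C)$ is nonexpansive and $F=Fix(T)$. We fix a free ultrafilter $\mathcal V$ on $\mathbb N=\{1,2,\dots\}$. A set $B\subset C$ is *invariant* if $Tx\subset B$ for all $x\in B$. The function $x\mapsto d(x,Tx)$ is $2$-Lipschitz. If (E) holds, then
$$\|y-q\|\le\|x-q\|\qquad(x\in C,\ y\in Tx,\ q\in F).\tag{2.1}$$

The space $X$ satisfies *Opial's condition* [13] if $\liminf\|x_n-x\|<\liminf\|x_n-y\|$ whenever $x_n\rightharpoonup x\ne y$. By Enflo's theorem [4], $X$ is *superreflexive* if and only if it has an equivalent uniformly convex norm. Nonexpansiveness always refers to the original norm. A uniformly smooth space is superreflexive and has a uniformly Gâteaux differentiable norm.

In a smooth space,
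$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{2.2}$$
The norm of a smooth space is uniformly Gâteaux differentiable if and only if each function $x\mapsto\langle h,Jx\rangle$, $h\in X$, is uniformly continuous on the unit sphere, or equivalently on bounded sets. See [5, 20] for background on duality maps. The next lemma is standard (cf. [15, 21]).

**Lemma 2.1.** *Let the norm of $X$ be uniformly Gâteaux differentiable. Let $\Lambda$ be a positive linear functional on $\ell_\infty$, let $(x_n)$ be bounded, and let $p,h\in X$. If*
$$\Lambda\|x_n-p\|^2\le\Lambda\|x_n-p-\tau h\|^2\quad\text{for all }\tau\in(0,1),$$
*then $\Lambda\langle h,J(x_n-p)\rangle\le0$.*

*Proof.* By (2.2) and the hypothesis, $\Lambda\langle h,J(x_n-p-\tau h)\rangle\le0$. Let $\tau\to0$ and use uniform continuity. □

For $t\in(0,1)$ and $z\in C$, define the multivalued resolvent
$$R_tz=\{w\in C:\ w\in tz+(1-t)Tw\}.$$
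Its properties follow from arguments of Nadler [11] and Hutchinson [6].

**Lemma 2.2.** *Let $t\in(0,1)$ and $x,z,z'\in C$.*

(i) *$R_tz$ is nonempty and compact, and $d(w,Tw)\le\frac t{1-t}\|w-z\|$ for $w\in R_tz$.*

(ii) *$d(x,R_tz)\le\|x-z\|+t^{-1}d(x,Tx)$.*

(iii) *$H(R_tz,R_tz')\le\|z-z'\|$.*

(iv) *If $B$ is closed, convex and invariant, and $z\in B$, then $R_tz\subset B$.*

*Proof.* The mapping $S=tz+(1-t)T$ is a $(1-t)$-contraction from $C$ to $K(C)$, and $R_tz=Fix(S)$. Put $x_0=x$ and let $x_{k+1}$ be a point of $Sx_k$ nearest to $x_k$. Then $\|x_{k+1}-x_k\|\le(1-t)^kd(x,Sx)$. Thus $(x_k)$ converges to a point of $R_tz$, and
$$d(x,R_tz)\le t^{-1}d(x,Sx).$$
Since $d(x,Sx)\le t\|x-z\|+d(x,Tx)$, we get (ii). If $x\in R_tz'$, then $d(x,Sx)\le t\|z-z'\|$. This gives (iii) by symmetry.

Let $A\subset C$ be nonempty and closed, with $S(A):=\bigcup_{a\in A}Sa\subset A$. If $w\in Sw$ and $a\in A$, then
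$$d(w,A)\le d(w,Sa)\le(1-t)\|w-a\|.$$
Taking the infimum over $a$ gives $d(w,A)=0$. Hence $R_tz\subset A$. The choice $A=B$ proves (iv).

The map $A\mapsto S(A)$ is a contraction of the complete space $(K(C),H)$, so it fixes a compact set. The closed set $R_tz$ lies in that set and is therefore compact. Finally, if $w=tz+(1-t)y$ with $y\in Tw$, then $(1-t)(w-y)=t(z-w)$. This completes (i). □

Let $\mathcal U$ be an ultrafilter on a set $\Omega$. Limits of nonnegative functions along $\mathcal U$ are taken in $[0,\infty]$. A family $\xi:\Omega\to C$ is *$\mathcal U$-bounded* if $\lim_{\mathcal U}\|\xi\|<\infty$. Its *radius* relative to a nonempty set $B\subset C$ is
$$r_B(\xi)=\inf_{w\in B}\lim_{\mathcal U}\|\xi-w\|.$$

**Lemma 2.3.** *Let $B$ be nonempty, closed, convex and invariant. Let $\xi,\xi',\xi''$ be $\mathcal U$-bounded families in $C$.*

(i) *$2r_B(\xi)\le r_B(\xi')+r_B(\xi'')+\lim_{\mathcal U}\|\xi'-2\xi+\xi''\|$.*

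(ii) *Fix $s,t\in(0,1)$ and $z\in B$. Suppose that $\zeta(\omega)\in R_t((1-s)\xi(\omega)+sz)$ for all $\omega\in\Omega$. Then $\zeta$ is $\mathcal U$-bounded and $r_B(\zeta)\le(1-s)r_B(\xi)$.*

*Proof.* For (i), take $w',w''\in B$ and apply the triangle inequality to $2\xi-w'-w''$, noting that $(w'+w'')/2\in B$.

For (ii), let $w\in B$. The set $A=R_t((1-s)w+sz)$ is a compact subset of $B$. By Lemma 2.2(iii) there are points $a(\omega)\in A$ with
$$\|\zeta(\omega)-a(\omega)\|\le(1-s)\|\xi(\omega)-w\|.$$
They converge in norm along $\mathcal U$ to some $a\in A$. Hence $\lim_{\mathcal U}\|\zeta-a\|\le(1-s)\lim_{\mathcal U}\|\xi-w\|$. Take the infimum over $w$. □

**Definition 2.4.** A *$T$-type* is a function on $C$ of the form $\phi(w)=\lim_{\mathcal U}\|\xi-w\|$, where $\mathcal U$ is an ultrafilter on some set and $\xi$ is a $\mathcal U$-bounded family in $C$ with $\lim_{\mathcal U}d(\xi,T\xi)=0$.

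A $T$-type is convex, $1$-Lipschitz and coercive. It satisfies
$$\|w-w'\|\le\phi(w)+\phi(w'),\qquad d(w,Tw)\le2\phi(w)\qquad(w,w'\in C).\tag{2.3}$$

Superreflexivity enters through the next lemma, which says that a long path with bounded steps is nearly straight on average at some bounded scale. The proof telescopes a uniformly convex energy over dyadic scales. This is a familiar device. In fixed point theory it goes back to Maurey's theorem on isometries (see [3]).

**Lemma 2.5.** *Let $X$ be superreflexive and $\varepsilon>0$. There is $N\in\mathbb N$ with the following property. If $M\in\mathbb N$, $a>0$, and $\xi_0,\dots,\xi_M\in X$ satisfy $\|\xi_j-\xi_{j-1}\|\le a$ for $1\le j\le M$, then for some $L\in\{1,\dots,N\}$,*
$$\sum_{m=L}^{M-L}\|\xi_{m+L}-2\xi_m+\xi_{m-L}\|\le\varepsilon aLM.$$

*Proof.* Let $|\cdot|\le\|\cdot\|$ be an equivalent uniformly convex norm, and put
$$\Delta(u,v)=\tfrac12|u|^2+\tfrac12|v|^2-\left|\tfrac{u+v}2\right|^2\ge0.$$
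The function $|\cdot|^2$ is uniformly convex on bounded sets [22]. So there is $\delta>0$ such that $\Delta(u,v)\ge\delta$ whenever $\|u\|,\|v\|\le1$ and $\|u-v\|\ge\varepsilon/2$. Therefore
$$\|u-v\|\le\frac\varepsilon2+\frac2\delta\Delta(u,v)\qquad(\|u\|,\|v\|\le1).\tag{2.4}$$
Choose an integer $k\ge4/(\varepsilon\delta)$ and put $N=2^k$.

Extend the path by $\xi_j=\xi_0$ for $j<0$ and $\xi_j=\xi_M$ for $j>M$. Set
$$u^L_m=\frac{\xi_{m+L}-\xi_m}{aL},\qquad E_L=\sum_{m\in\mathbb Z}|u_m^L|^2.$$
Then $\|u^L_m\|\le1$, $E_1\le M$, and $u^{2L}_{m-L}=\frac12(u^L_{m-L}+u^L_m)$. Hence
$$\sum_{m\in\mathbb Z}\Delta(u^L_{m-L},u^L_m)=E_L-E_{2L}.$$
For one of the values $L=1,2,4,\dots,2^{k-1}$, this difference is at most $M/k$. For that $L$, (2.4) gives
$$\sum_{m=L}^{M-L}\|u^L_m-u^L_{m-L}\|\le\frac{\varepsilon M}2+\frac{2M}{\delta k}\le\varepsilon M.$$
Multiply by $aL$. □

**Definition 2.6.** An operator $D:C\to X$ is *admissible*, with constant $\bar\mu>0$, if $I-\bar\mu D$ maps $C$ into $C$ and is $\beta$-Lipschitz for some $\beta\in[0,1)$. We then put $\rho=(1-\beta)/\bar\mu$.

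An admissible operator is Lipschitz. For $0<\mu\le\bar\mu$, the map $I-\mu D$ is a convex combination of $I$ and $I-\bar\mu D$. It therefore maps $C$ into $C$, and
$$\|(I-\mu D)x-(I-\mu D)y\|\le(1-\rho\mu)\|x-y\|.\tag{2.5}$$

**Remark 2.7.** The assumptions on $D$ in Theorem 1.1 say that
$$\eta\|x-y\|^2\le\langle Dx-Dy,J(x-y)\rangle\le\|x-y\|^2-\kappa\|(I-D)x-(I-D)y\|^2.$$
So $I-D$ has Lipschitz constant at most $\sqrt{(1-\eta)/\kappa}<1$, and $D$ is admissible with $\bar\mu=1$.

## 3. Convergence results

The proofs in [24] use the fact that, under Opial's condition, weak cluster points of approximate fixed point sequences are fixed points. The following example shows that this tool is not available here, even under (E). It uses oscillating functions of the kind found in Opial's paper [13].

**Example 3.1.** Let $X=L^p[0,1]$, where $1<p<\infty$ and $p\ne2$. Take the $1$-periodic function equal to $2^{1/(p-1)}$ on $[0,\frac13)$ and to $-1$ on $[\frac13,1)$, and let $w$ be its positive multiple of norm one. Then $\int_0^1|w|^{p-1}\operatorname{sgn}w=0$, while $c=\int_0^1w\ne0$. The unit vectors $w_k(t)=w(kt)$ thus satisfy $Jw_k\rightharpoonup0$ and $w_k\rightharpoonup c$. Define
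$$Tx=\{0\}\cup\{(1-\tfrac1k)\langle x,Jw_k\rangle w_k:\ k\in\mathbb N\}.$$
Each value is a null sequence together with its limit, so it is compact. As a union of linear maps of norm less than one, $T$ is nonexpansive, and $Fix(T)=\{0\}=T0$. We have $d(w_k,Tw_k)\le1/k$, but the weak limit $c$ is not a fixed point.

### 3.1. Location of fixed points

The next lemma and theorem need neither smoothness nor (E). The lemma reduces the radius of a type by almost as much as it moves the type. Its proof composes resolvents of widely separated accuracies. Such compositions also occur, for single-valued mappings on minimal invariant sets, in [12] and [1].

**Lemma 3.2.** *Let $X$ be superreflexive, and let $B\subset C$ be nonempty, closed, convex and invariant. Let $\phi$ be a $T$-type, $r=\inf_B\phi$ and $0<\sigma<1/20$. Then there is a $T$-type $\phi'$ such that*
$$\sup_C|\phi'-\phi|\le\sigma(1+3\sigma)r,\qquad\inf_B\phi'\le(1-\sigma+13\sigma^2)r.$$

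*Proof.* If $r=0$, take $\phi'=\phi$. Suppose that $r>0$. Let $N$ be given by Lemma 2.5 for $\varepsilon=\sigma$. Choose an integer $M\ge N/\sigma$ and a point $z\in B$ with $\phi(z)\le(1+\sigma)r$. Put
$$s=\sigma/M,\qquad a=s(1+3\sigma)r\le2sr.$$

*Step 1: a chain of types.* Let $\phi_0=\phi$ be defined by a family $\xi_0$ on a set $\Omega_0$ and an ultrafilter $\mathcal U_0$. For $1\le j\le M$, let $\Omega_j=\mathbb N\times\Omega_{j-1}$. Let $\mathcal U_j=\mathcal V\otimes\mathcal U_{j-1}$ be the product ultrafilter, so that
$$\lim_{\mathcal U_j}g=\lim_{n\to\mathcal V}\ \lim_{\omega\to\mathcal U_{j-1}}g(n,\omega)$$
for every nonnegative function $g$ on $\Omega_j$. Points of $\Omega_M$ have the form $(n_M,\dots,n_1,\omega_0)$. We regard a function on $\Omega_j$ as a function on $\Omega_k$, $k\ge j$, by ignoring the extra coordinates. This does not change its limit.

Suppose that $\xi_{j-1}$ has been constructed and defines a $T$-type $\phi_{j-1}$ along $\mathcal U_{j-1}$. Choose
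$$\xi_j(n,\omega)\in R_{1/(n+1)}\big((1-s)\xi_{j-1}(\omega)+sz\big)\tag{3.1}$$
nearest to $\xi_{j-1}(\omega)$. For each fixed $n$, parts (ii) and (i) of Lemma 2.2 give
$$\lim_{\mathcal U_{j-1}}\|\xi_j(n,\cdot)-\xi_{j-1}\|\le s\phi_{j-1}(z),\qquad
\lim_{\mathcal U_{j-1}}d\big(\xi_j(n,\cdot),T\xi_j(n,\cdot)\big)\le\frac{2s}n\phi_{j-1}(z).$$
Hence $\xi_j$ defines a $T$-type $\phi_j$ along $\mathcal U_j$, and $\phi_j(z)\le(1+s)\phi_{j-1}(z)$. For $j\le M$ it follows that $\phi_j(z)\le e^\sigma(1+\sigma)r<(1+3\sigma)r$. Thus
$$\lim_{\mathcal U_M}\|\xi_j-\xi_{j-1}\|<a\qquad(1\le j\le M).\tag{3.2}$$
Writing $r_j=\inf_B\phi_j$, we obtain
$$\sup_C|\phi_j-\phi_k|\le a|j-k|,\qquad|r_j-r_k|\le a|j-k|.\tag{3.3}$$
In particular, $\phi'=\phi_M$ satisfies the first inequality of the lemma.

*Step 2: choice of a scale.* By (3.2), the set of indices at which all $M$ steps have length at most $a$ belongs to $\mathcal U_M$. At each such index, Lemma 2.5 provides a scale $L\le N$. There are only finitely many scales, so a single $L$ works on a set in $\mathcal U_M$. For this $L$, put
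$$e_m=\lim_{\mathcal U_M}\|\xi_{m+L}-2\xi_m+\xi_{m-L}\|\qquad(L\le m\le M-L).$$
Then
$$\sum_{m=L}^{M-L}e_m\le\sigma aLM.\tag{3.4}$$

*Step 3: comparison of radii.* Fix $m$ with $L\le m\le M-L$, and freeze the coordinates $n_{m+1},\dots,n_M$. Then $\xi_{m-L},\dots,\xi_{m+L}$ are families on $\Omega_m$, and we compute their radii along $\mathcal U_m$.

The families $\xi_m$ and $\xi_{m-L}$ do not depend on the frozen coordinates, and their radii are $r_m$ and $r_{m-L}$. For $j>m$, the resolvent parameter in (3.1) is now a constant. Applying Lemma 2.3(ii) $L$ times gives $r_B(\xi_{m+L})\le(1-s)^Lr_m$. By Lemma 2.3(i),
$$2r_m\le(1-s)^Lr_m+r_{m-L}+\lim_{\mathcal U_m}\|\xi_{m+L}-2\xi_m+\xi_{m-L}\|.$$
Only the last term depends on the frozen coordinates. Let $n_{m+1},\dots,n_M$ tend to infinity along $\mathcal V$, in this order. We get
$$r_m-r_{m-L}\le-\big(1-(1-s)^L\big)r_m+e_m.\tag{3.5}$$

*Step 4: summation.* Since $L\le\sigma M$, we have $Ls\le\sigma^2$. Hence
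$$1-(1-s)^L\ge Ls(1-Ls)\ge(1-\sigma)Ls.$$
Also $r_m\ge r-aM\ge(1-2\sigma)r$ by (3.3). So (3.5) implies
$$r_m-r_{m-L}\le-(1-3\sigma)Lsr+e_m.$$
Sum over $L\le m\le M-L$. There are at least $(1-2\sigma)M$ terms. By (3.3), the left-hand sides add up to
$$\sum_{m=M-2L+1}^{M-L}r_m-\sum_{m=0}^{L-1}r_m\ge L(r_M-r-3La).$$
Use (3.4), divide by $L$, and recall that $Ms=\sigma$:
$$r_M\le r+3La-(1-3\sigma)(1-2\sigma)\sigma r+\sigma aM.$$
Here $3La\le6\sigma^2r$, $\sigma aM\le2\sigma^2r$ and $(1-3\sigma)(1-2\sigma)\ge1-5\sigma$. Therefore $r_M\le(1-\sigma+13\sigma^2)r$. □

**Theorem 3.3.** *Let $X$ be superreflexive and let $T:C\to K(C)$ be nonexpansive. For every nonempty closed convex invariant set $B\subset C$ and every $T$-type $\phi$,*
$$B\cap F\ne\emptyset\qquad\text{and}\qquad\inf_{B\cap F}\phi=\inf_B\phi.\tag{3.6}$$

The family that defines $\phi$ need not lie in $B$. This will matter in Section 3.2.

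*Proof.* Let $r=\inf_B\phi$, $0<\sigma<1/20$ and $\theta=1-\sigma+13\sigma^2<1$. Repeated use of Lemma 3.2 gives $T$-types $\phi^{(0)}=\phi,\phi^{(1)},\dots$ with
$$\inf_B\phi^{(k)}\le\theta^kr,\qquad\sup_C|\phi^{(k+1)}-\phi^{(k)}|\le\sigma(1+3\sigma)\theta^kr.$$
They converge uniformly to a continuous function $\psi\ge0$ such that
$$\inf_B\psi=0,\qquad\sup_C|\psi-\phi|\le\frac{1+3\sigma}{1-13\sigma}\,r.$$
Both inequalities in (2.3) pass to $\psi$. By the first, a minimizing sequence for $\psi$ in $B$ is Cauchy. Its limit $p\in B$ satisfies $\psi(p)=0$. By the second, $p\in Tp$. Moreover, $\phi(p)\le\frac{1+3\sigma}{1-13\sigma}r$. Since $\sigma$ can be arbitrarily small, (3.6) follows. □

The other two cases of (G) are handled by the nearest point argument of Takahashi and Ueda [21].

**Lemma 3.4.** *Let $X$ be reflexive and satisfy* (b) *or* (c), *and let $T$ satisfy* (E). *Then* (3.6) *holds for every nonempty closed convex invariant set $B\subset C$ and every $T$-type $\phi$.*

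*Proof.* Let $A$ be the set of minimizers of $\phi$ on $B$. Fix $q\in F$, and let $A_0$ be the set of points of $A$ nearest to $q$. By reflexivity, both sets are nonempty, convex and weakly compact.

Fix $z\in A_0$ and $t\in(0,1)$. Apply Lemma 2.2(ii) at each point of the family that defines $\phi$, and take the limit in the compact set $R_tz$. This gives $w_t\in R_tz$ with $\phi(w_t)\le\phi(z)$. By (2.1), the set $\{y\in B:\|y-q\|\le\|z-q\|\}$ is invariant, so it contains $w_t$ by Lemma 2.2(iv). Hence $w_t\in A_0$. By Lemma 2.2(i), $d(w_t,Tw_t)\to0$ as $t\to0$.

In case (c), $A_0$ is either $\{q\}$ or a closed convex subset of a sphere. It is therefore compact, and a norm cluster point of $(w_{1/k})_{k\ge2}$ lies in $A_0\cap F$.

In case (b), we use the demiclosedness principle of Lami Dozo [8] (see also [24, Lemma 3.2]): under Opial's condition, $u_k\rightharpoonup u$ and $d(u_k,Tu_k)\to0$ imply $u\in Tu$. So a weak subsequential limit of $(w_{1/k})_{k\ge2}$ lies in $A_0\cap F$. □

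### 3.2. The sunny nonexpansive retraction

A retraction $Q:C\to F$ is *sunny* if $Q(Qz+\tau(z-Qz))=Qz$ whenever $\tau\ge0$ and the argument lies in $C$. For single-valued mappings, inequality (3.8) below is the key estimate of Shioji and Takahashi [17], who derive it from the convergence of Browder's curve. Here we obtain it from a sequence of exact fixed points.

**Theorem 3.5.** *Let $X$ satisfy* (G), *and let $T:C\to K(C)$ be nonexpansive and satisfy* (E). *For each $z\in C$ there is exactly one point $Qz\in F$ such that*
$$\langle z-Qz,J(q-Qz)\rangle\le0\quad\text{for all }q\in F.\tag{3.7}$$
*The map $Q$ is a sunny nonexpansive retraction of $C$ onto $F$, and $\phi(Qz)\le\phi(z)$ for every $T$-type $\phi$. Moreover, every bounded sequence $(x_n)$ in $C$ with $d(x_n,Tx_n)\to0$ satisfies*
$$\limsup_{n\to\infty}\langle z-Qz,J(x_n-Qz)\rangle\le0\quad\text{for all }z\in C.\tag{3.8}$$

*Proof.* Property (3.6) holds by Theorem 3.3 or Lemma 3.4. Fix $z\in C$ and a $T$-type $\phi$. Types exist, since a constant family in $F$ defines one.

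*Step 1: a sequence of fixed points.* Let $s_n=1/(n+1)$ and $q_1\in F$. Given $q_n\in F$, put
$$v_n=(1-s_n)q_n+s_nz,\qquad B_n=\{y\in C:\ \|y-q\|\le\|v_n-q\|\text{ for all }q\in F\}.$$
The set $B_n$ is closed and convex, contains $v_n$, and is invariant by (2.1). By (3.6) we can choose $q_{n+1}\in B_n\cap F$ with $\phi(q_{n+1})\le\phi(v_n)+s_n^2$. By induction, $\|q_n-q_1\|\le\|z-q_1\|$. So $(q_n)$ is bounded and $\|v_n-q_n\|\to0$.

Convexity of $\phi$ gives
$$s_n\phi(q_n)\le\phi(q_n)-\phi(q_{n+1})+s_n\phi(z)+s_n^2.\tag{3.9}$$
Let $q\in F$. From $\|q_{n+1}-q\|\le\|v_n-q\|$ and (2.2) we get
$$2s_n\|q_n-q\|^2\le\|q_n-q\|^2-\|q_{n+1}-q\|^2+2s_n\langle z-q,J(v_n-q)\rangle+s_n^2\|q_n-q\|^2.\tag{3.10}$$

For a bounded real sequence $(c_n)$, define
$$\Lambda c_n=\lim_{k\to\mathcal V}\frac{\sum_{n=1}^ks_nc_n}{\sum_{n=1}^ks_n}.$$
This is a positive linear functional. Since $\sum s_n=\infty$, it extends the ordinary limit. Sum (3.9) and (3.10) over $n\le k$ and divide by $\sum_{n\le k}s_n$. The telescoping terms and the terms containing $s_n^2$ vanish in the limit. By uniform Gâteaux differentiability, $v_n$ may be replaced by $q_n$ inside $J$. Thus
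$$\Lambda\phi(q_n)\le\phi(z),\qquad\Lambda\|q_n-q\|^2\le\Lambda\langle z-q,J(q_n-q)\rangle\quad(q\in F).\tag{3.11}$$

*Step 2: an exact minimizer.* The function $y\mapsto\Lambda\|q_n-y\|^2$ is convex, continuous and coercive. Its set of minimizers on $C$ is therefore nonempty, closed and convex. Every $q_n$ is a fixed point, so (2.1) shows that this set is invariant. By (3.6), it contains a point $p\in F$.

Lemma 2.1 gives $\Lambda\langle z-p,J(q_n-p)\rangle\le0$. Taking $q=p$ in (3.11), we obtain $\Lambda\|q_n-p\|^2=0$.

Let $g:C\to\mathbb R$ be continuous and bounded on bounded sets. For each $\varepsilon>0$ there is a constant $c_\varepsilon$ such that $|g(q_n)-g(p)|\le\varepsilon+c_\varepsilon\|q_n-p\|^2$ for all $n$. Hence $\Lambda g(q_n)=g(p)$. Applying this to the functions in (3.11) yields
$$\phi(p)\le\phi(z),\qquad\|p-q\|^2\le\langle z-q,J(p-q)\rangle\quad(q\in F).$$
The second inequality is (3.7), with $p$ in place of $Qz$.

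*Step 3: properties of $Q$.* Suppose that $p,p'\in F$ satisfy (3.7) for $z,z'$ respectively. Take $q=p'$ in the first inequality and $q=p$ in the second, and add. This gives
$$\|p-p'\|^2\le\langle z-z',J(p-p')\rangle\le\|z-z'\|\,\|p-p'\|.$$
So $Qz:=p$ is uniquely determined by $z$, and $Q$ is nonexpansive. In particular, $Qz$ does not depend on $\phi$. Therefore $\phi(Qz)\le\phi(z)$ for every $T$-type $\phi$ and every $z\in C$. The characterization (3.7) also shows that $Q$ fixes $F$ and is sunny.

Let $(x_n)$ be as in the statement and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. Then $\phi(w)=\lim_{\mathcal U}\|x_n-w\|$ is a $T$-type. For $\tau\in(0,1)$, put $z_\tau=Qz+\tau(z-Qz)$. We have
$$\phi(Qz)=\phi(Qz_\tau)\le\phi(z_\tau).$$
Lemma 2.1, applied to the functional $\lim_{\mathcal U}$, gives $\lim_{\mathcal U}\langle z-Qz,J(x_n-Qz)\rangle\le0$. Since $\mathcal U$ is arbitrary, (3.8) follows. □

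The mean $\Lambda$ is never applied to a subsequence, so the objection to Banach limit arguments raised in [24] does not arise.

**Corollary 3.6.** *Under the assumptions of Theorem 3.5, let $D:C\to X$ be admissible. Then* (1.1) *has a unique solution $x^*$. Every bounded sequence $(x_n)$ in $C$ with $d(x_n,Tx_n)\to0$ satisfies*
$$\limsup_{n\to\infty}\langle-Dx^*,J(x_n-x^*)\rangle\le0.\tag{3.12}$$

*Proof.* By (3.7), a point $x^*$ solves (1.1) if and only if $x^*=Q(x^*-\bar\mu Dx^*)$. The map $Q(I-\bar\mu D)$ is a contraction of $C$, so it has a unique fixed point. Now take $z=x^*-\bar\mu Dx^*$ in (3.8). □

### 3.3. Implicit method

**Theorem 3.7.** *Let $X$ satisfy* (G), *and let $T:C\to K(C)$ be nonexpansive and satisfy* (E). *Let $D:C\to X$ be admissible with constant $\bar\mu$. Let $\mu_n\in(0,\bar\mu]$ and $\alpha_n\in(0,1]$, with $\alpha_n\to0$. Then* (1.2) *has a solution $x_n\in C$ for each $n$. Every choice of solutions converges strongly to the unique solution $x^*$ of* (1.1).

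*Proof.* Put $G_n=I-\mu_nD$. By (2.5), the mapping $\alpha_nG_n+(1-\alpha_n)T$ is a $(1-\rho\alpha_n\mu_n)$-contraction from $C$ to $K(C)$. It has a fixed point by Nadler's theorem [11].

Any solution of (1.2) satisfies
$$x_n-x^*=\alpha_n(G_nx_n-G_nx^*)+(1-\alpha_n)(y_n-x^*)-\alpha_n\mu_nDx^*.$$
Apply $J(x_n-x^*)$, use (2.1) and (2.5), and divide by $\alpha_n\mu_n$. This gives
$$\rho\|x_n-x^*\|^2\le\langle-Dx^*,J(x_n-x^*)\rangle.\tag{3.13}$$
Hence $(x_n)$ is bounded, and so are $(y_n)$ and $(G_nx_n)$. Therefore
$$d(x_n,Tx_n)\le\|x_n-y_n\|=\alpha_n\|G_nx_n-y_n\|\to0.$$
Now (3.12) and (3.13) give $x_n\to x^*$. □

For $Dx=x-u$ with $u\in C$, the solution of (1.1) is $Qu$. Thus, under (G) and (E), all solutions of $x_t\in tu+(1-t)Tx_t$ converge to $Qu$ as $t\to0$. In uniformly smooth spaces this is the multivalued form of Reich's theorem.

### 3.4. Explicit method

We use two known lemmas on sequences.

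**Lemma 3.8** (Xu [23]). *Let $b_n\ge0$ and $b_{n+1}\le(1-a_n)b_n+\delta_n$, where $a_n\in(0,1]$ and $\sum a_n=\infty$. If $\limsup\delta_n/a_n\le0$ or $\sum|\delta_n|<\infty$, then $b_n\to0$.*

**Lemma 3.9** (Suzuki [19]). *Let $(x_n)$ and $(z_n)$ be bounded sequences in a Banach space with $x_{n+1}=\lambda_nx_n+(1-\lambda_n)z_n$, where $\lambda_n\in[0,1]$ and $0<\liminf\lambda_n\le\limsup\lambda_n<1$. If*
$$\limsup_{n\to\infty}\big(\|z_{n+1}-z_n\|-\|x_{n+1}-x_n\|\big)\le0,$$
*then $\|x_n-z_n\|\to0$.*

**Theorem 3.10.** *Let $X$, $T$, $D$ and $x^*$ be as in Theorem 3.7. Let $0\le\lambda_n\le\bar\lambda<1$ and $\mu_n\in(0,\bar\mu]$, with $\mu_n\to0$ and $\sum\mu_n=\infty$. Let $x_0\in C$, and let $(x_n)$ be generated by* (1.3) *with arbitrary $y_n\in Tx_n$. Then $x_n\to x^*$ strongly if and only if $d(x_n,Tx_n)\to0$.*

*In particular, $x_n\to x^*$ strongly if*
$$\|y_n-y_{n-1}\|\le\|x_n-x_{n-1}\|\qquad(n\ge1)\tag{3.14}$$
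*and one of the following holds:*

(i) *$\varepsilon_n:=|\lambda_n-\lambda_{n-1}|+|\mu_n-\mu_{n-1}|$ satisfies $\varepsilon_n/\mu_n\to0$ or $\sum\varepsilon_n<\infty$;*

(ii) *$\liminf\lambda_n>0$.*

Condition (3.14) follows from the selection rule in Theorem 1.1(ii). It can always be met by taking $y_n\in Tx_n$ nearest to $y_{n-1}$.

*Proof.* Put $G_n=I-\mu_nD$, $z_n=G_ny_n$ and $a_n=\rho(1-\lambda_n)\mu_n$. Then $a_n\in(0,1]$ and $\sum a_n=\infty$. We have
$$x_{n+1}-x^*=w_n-\frac{a_n}\rho Dx^*,\qquad w_n:=\lambda_n(x_n-x^*)+(1-\lambda_n)(G_ny_n-G_nx^*).$$
By (2.1) and (2.5), $\|w_n\|\le(1-a_n)\|x_n-x^*\|$. Induction gives
$$\|x_n-x^*\|\le\max\{\|x_0-x^*\|,\ \|Dx^*\|/\rho\}.$$
So $(x_n)$, $(y_n)$, $(Dy_n)$ and $(z_n)$ are bounded. By (2.2),
$$\|x_{n+1}-x^*\|^2\le(1-a_n)\|x_n-x^*\|^2+\frac{2a_n}\rho\langle-Dx^*,J(x_{n+1}-x^*)\rangle.$$
If $d(x_n,Tx_n)\to0$, then (3.12) and Lemma 3.8 give $x_n\to x^*$. The converse holds because $d(x_n,Tx_n)\le2\|x_n-x^*\|$.

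Now assume (3.14). Since $\|z_n-y_n\|=\mu_n\|Dy_n\|\to0$, it suffices to prove that $\|x_n-z_n\|\to0$. Let $c$ be an upper bound for all $\|Dy_n\|$ and $\|x_n-z_n\|$. By (2.5) and (3.14),
$$\|z_n-z_{n-1}\|\le(1-\rho\mu_n)\|x_n-x_{n-1}\|+c|\mu_n-\mu_{n-1}|.\tag{3.15}$$
In case (ii), the claim follows from (3.15) and Lemma 3.9, because $\mu_n\to0$.

In case (i), use the identity
$$x_{n+1}-x_n=\lambda_n(x_n-x_{n-1})+(1-\lambda_n)(z_n-z_{n-1})+(\lambda_n-\lambda_{n-1})(x_{n-1}-z_{n-1}),$$
as in [24]. Together with (3.15), it gives
$$\|x_{n+1}-x_n\|\le(1-a_n)\|x_n-x_{n-1}\|+c\varepsilon_n.$$
By Lemma 3.8, $\|x_{n+1}-x_n\|\to0$. Hence $\|x_n-z_n\|\le\|x_{n+1}-x_n\|/(1-\bar\lambda)\to0$. □

Theorem 1.2 follows from Remark 2.7 and Theorems 3.7 and 3.10. In uniformly smooth spaces, strict pseudocontractivity can also be dropped, provided the steps $\mu_n$ are small enough.

**Corollary 3.11.** *Let $X$ be uniformly smooth, and let $T:X\to K(X)$ be nonexpansive and satisfy* (E). *Let $D:X\to X$ be Lipschitz and $\eta$-strongly accretive for some $\eta>0$. Then $D$ is admissible with some constant $\bar\mu>0$, so Theorems 3.7 and 3.10 apply.*

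*Proof.* For $x\ne y$, put $e=(x-y)/\|x-y\|$ and $h=(Dx-Dy)/\|x-y\|$. The vectors $h$ are uniformly bounded, and $\langle h,Je\rangle\ge\eta$. By uniform smoothness,
$$\|e-\mu h\|=1-\mu\langle h,Je\rangle+o(\mu)\qquad(\mu\to0),$$
uniformly in $x$ and $y$. So $I-\bar\mu D$ is a $(1-\eta\bar\mu/2)$-contraction for small $\bar\mu>0$. □

**Remark 3.12.** Theorem 3.10 contains Theorem 1.1(ii). Indeed, let $X$ be reflexive with a weakly sequentially continuous duality map. Then $X$ satisfies Opial's condition [24, Lemma 2.2]. On the unit sphere, that duality map is a constant multiple of $J$. If $u_k,u_k'$ are unit vectors with $\|u_k-u_k'\|\to0$, then every subsequence has a further subsequence along which both have the same weak limit. Hence $Ju_k-Ju_k'\to0$ weak$^*$. So the norm is uniformly Gâteaux differentiable, and (G) holds.

Likewise, Theorem 3.7 covers both classes of spaces in [24, Corollary 3.4]. It makes no claim about those spaces in Theorem 1.1(i) whose norm is not uniformly Gâteaux differentiable.

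**Remark 3.13.** Here is a space that falls under (a) only. Let $\nu$ be the norm on $\mathbb R^2$ whose unit ball is the square $[-1,1]^2$ with its corners rounded by quarter circles of radius $1/2$. For $1<p<\infty$, $p\ne2$, give $\mathbb R\times L^p[0,1]$ the norm $\|(a,f)\|=\nu(a,\|f\|_p)$. This space is uniformly smooth. It contains $L^p[0,1]$ isometrically, so it fails Opial's condition [13]. Its unit sphere contains $\{(1,f):\|f\|_p\le1/2\}$, so it fails (c) and is not strictly convex.

The next two examples show that neither compactness of the values nor smoothness of the norm can simply be omitted.

**Example 3.14.** Let $X=\ell_2$, with orthonormal basis $e_0,e_1,\dots$. Put $v_k=(e_0+e_k)/\sqrt2$ and $\alpha_k=1/(k+1)$, and define
$$Tx=\{(1-\alpha_k)\|x\|v_k:\ k\in\mathbb N\}.$$
This mapping is nonexpansive, its values are closed and bounded, and $Fix(T)=\{0\}=T0$. Take $Dx=x-e_0$ and $\mu_n=1$. The fixed point $x_n$ of the contraction $x\mapsto\alpha_ne_0+(1-\alpha_n)^2\|x\|v_n$ solves (1.2). However,
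$$\|x_n\|\ge\langle x_n,v_n\rangle=\alpha_n/\sqrt2+(1-\alpha_n)^2\|x_n\|.$$
So $\|x_n\|\ge1/(2\sqrt2)$ for all $n$, and $(x_n)$ does not converge to the only fixed point.

**Example 3.15.** Let $X=\mathbb R^2$ with the maximum norm. This space is superreflexive and satisfies Opial's condition. The mapping $T(a,b)=\{(a,a),(b,b)\}$ is nonexpansive and satisfies (E). Let $u=(1,0)$ and $Dx=x-u$.

With $\mu_n=1$, both $(1,1-\alpha_n)$ and $(\alpha_n,0)$ solve (1.2). Alternating between them gives a divergent sequence when $\alpha_n\to0$.

In (1.3), take $x_0=u$, $\lambda_n=0$ and $\mu_n=1/(n+1)$. The constant selections $y_n=(1,1)$ and $y_n=(0,0)$ both obey the selection rule. They give $x_{n+1}=(1,1-\mu_n)$ and $x_{n+1}=(\mu_n,0)$, which have different limits.

Thus Opial's condition without any smoothness is not sufficient in either of the questions of [24, Section 3.3].

### 3.5. Open questions

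The arguments above leave two questions unanswered.

(i) Do Theorems 3.7 and 3.10 hold in every reflexive space with a uniformly Gâteaux differentiable norm? The alternatives (a)–(c) were used only to obtain (3.6). For single-valued $T$, (3.6) holds in every reflexive space by [12], because the set of minimizers is invariant.

(ii) In Theorem 3.3, is the infimum over $B\cap F$ always attained? For $B=C$, Theorem 3.5 gives a positive answer when (E) holds and the norm is uniformly Gâteaux differentiable.
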